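# Polynomial Matrix Factorization from an Optimal Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic matrix factorization models the columns of a data matrix as values of an unknown quadratic map at unknown latent points. Its existing algorithms come with local guarantees only. We solve the problem globally, in every fixed degree $p$, with a sample size that is optimal up to a constant. Let $d$ be the latent dimension and $r=\binom{d+p}{p}$. Suppose that the coefficient matrix has full column rank and that the latent points follow an arbitrary unknown log-concave law. For large $d$, a polynomial-time algorithm recovers both factors, up to an affine change of coordinates, from $O(r)$ columns. No method can do so from $r$ columns, and determining the quadratic equations of the manifold by interpolation takes order $r^2$. The guarantee does not depend on the curvature or conditioning of the map. The algorithm is also stable under adversarial noise up to a constant fraction of the $r$-th singular value.

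## 1 Introduction

Matrix factorization owes much of its usefulness to two facts: the singular value decomposition solves it globally, and it needs only about as many columns as the rank. Zhai, Chen and Sun [1] introduced a curved version for manifold learning. The data are $x_i=f(\tau_i)+\epsilon_i\in\mathbb R^D$, $i=1,\dots,m$, where the polynomial map $f$ and the points $\tau_i\in\mathbb R^d$ are both unknown.

Let $\xi(\tau)\in\mathbb R^r$ list the $r=\binom{d+p}{p}$ monomials of degree at most $p$. With $\Phi=[\tau_1,\dots,\tau_m]$ and $T(\Phi)=[\xi(\tau_1),\dots,\xi(\tau_m)]$, the model and the fitting problem are
$$X=RT(\Phi)+E,\qquad \min_{R,\ \Phi\Phi^T=I_d,\ \Phi\mathbf 1=0}\|X-RT(\Phi)\|_F^2. \tag{1}$$
The case $p=2$ is quadratic matrix factorization (QMF).

The algorithm of [1] starts from principal components and alternates between $R$ and $\Phi$. Under additional conditions, its accumulation points are stationary. This leaves open whether the true factorization can be found, and from how many samples. The second question matters because $m$ is the number of neighbors available in one chart. The experiments in [1] require only $m>r$.

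Our contributions are three-fold. First, we give a polynomial-time algorithm that recovers the factorization from $O(r)$ samples, for every $R$ of full column rank and every log-concave latent law (Theorem 3). Second, we prove a perturbation bound for the latent coordinates under arbitrary noise (Theorem 4). Third, we show that a log-concave law satisfies few approximate polynomial identities (Lemma 6). This removes the need for any non-degeneracy assumption on the latent law.

### 1.1 Related Work and Paper Organization

Polynomial factor models go back to McDonald [4]. Recent variants of QMF add subspace constraints and robust losses, and also rely on local optimization [2], [3].

Ahuja et al. [5] prove that polynomial decoders of full column rank are identifiable up to affine maps. Their result concerns the population and does not give an efficient algorithm. The closest algorithmic work is by Chen, Li, Li and Zhang [6]. They use sum-of-squares programs to learn smoothed polynomial transformations of rotation-invariant laws from polynomially many samples. They treat degree two with $D$ at least of order $d^2$, and odd degrees when each output polynomial has bounded tensor rank. Our theorem allows every degree, arbitrary tensor ranks and an unknown latent law, and its sample size is optimal.

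An algebraic alternative is to interpolate the quadrics that vanish on the manifold [7] and then parametrize their zero set [8]. The quadrics vanishing on the sample are the correct ones only if $m\ge\binom{d+2p}{2p}\asymp r^2$. Results on Veronese varieties through general points [9] suggest that uniqueness begins near $m=r$, but they supply no algorithm. To our knowledge, no efficient method was known with $o(r^2)$ samples, even for $p=2$.

Several ingredients are borrowed. The algorithm uses Hermite expansions of inner-product kernels [10], the asymptotic normality of inner products [11], weighted covariance matrices [12], alternating projections [13] and the higher-order SVD [14]. The proofs use Appell polynomials [15], iterated and matrix Poincaré inequalities [16], [17], and an entropy argument from [18]. Glazer and Mikulincer [19] study variance lower bounds for polynomials, which can degenerate with the dimension, as they do on the ball. Lemma 6 instead counts the degenerate directions.

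Section 2 presents the algorithm. Section 3 states the guarantees, and Section 4 proves them. Section 5 gives applications and Section 6 concludes. Three technical lemmas are proved in the Appendix.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm of a vector or tensor. The spectral, Frobenius and Schatten-4 norms of a matrix or integral operator are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_4}$. For random $F$, let $\|F\|_q=(\mathbb E|F|^q)^{1/q}$.

For a list $F=(F_1,\dots,F_m)$ of tensors, let $\|F\|_m^2=m^{-1}\sum_i|F_i|^2$. An $m\times m$ matrix acts on lists by $(PF)_i=\sum_jP_{ij}F_j$, and products of lists are taken termwise. The projector onto the coordinates in a set $S$ is $J_S$. The *coordinates* of a $k$-dimensional subspace of $\mathbb R^m$ are the points $u_i\in\mathbb R^k$ read from an orthonormal basis, scaled so that $m^{-1}\sum_i u_iu_i^T=I$.

Let $r_k=\binom{d+k}{k}$. The monic Hermite polynomials are $H_k$, and $h_k=H_k/\sqrt{k!}$. The truncation of $x$ to $[-L,L]$ is $[x]_L$. Constants $C,c$ depend only on $p$ and on the number $\beta$ introduced below. We write $a\lesssim b$ for $a\le(\log d)^Cb$. Running times count real arithmetic operations, with eigendecompositions charged at cubic cost.

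## 2 Polynomial Matrix Factorization

Fix $p\ge2$ and $\beta\ge1$.

**Assumption A.** The matrix $R$ has rank $r$. The $\tau_i$ are independent with a common law $\mu$. The density of $\mu$ lies between $\beta^{-1}e^{-U}$ and $\beta e^{-U}$ for some log-concave density $e^{-U}$ on $\mathbb R^d$.

This includes every log-concave density, and every density within a constant factor of the uniform density on a convex body. The model is affinely invariant, so in the analysis we take $\mu$ to have mean zero and identity covariance.

Let $P$ be the projector onto the row space of $T(\Phi)$. Since $R$ is arbitrary, $P$ is the only information that noiseless data carry about $\Phi$. In particular, the leading principal components may be exactly orthogonal to the rows of $\Phi$.

**Proposition 1.** *Let $m\le r$. For almost all $\Phi,\Phi'$ and every $R$ of rank $r$, there is an $R'$ of rank $r$ with $R'T(\Phi')=RT(\Phi)$.*

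*Proof.* Both design matrices have independent columns, so $T(\Phi)=ST(\Phi')$ for an invertible $S$. Take $R'=RS$. ∎

Our starting point is that, for large $m/r$, most entries of $mP/\sqrt r$ are close to $h_p(\langle\tau_i,\tau_j\rangle/\sqrt d)$, whatever $\mu$ is. For odd $p$, cubing these entries creates a term linear in $\langle\tau_i,\tau_j\rangle$, which dominates the spectrum. For even $p$, we first lower the degree by reweighting the sample with one row of $P$. We then refine the estimate by alternating projections, and finally restore any latent directions that were lost.

For a symmetric tensor $Y$ of order $p$, let $u$ be a leading left singular vector of its flattening along the first index, and let $\lambda=\langle Y,u^{\otimes p}\rangle$. Define $\pi(Y)=\lambda^{1/p}u$, except that $\pi(Y)=0$ when $p$ is even and $\lambda<0$.

**Algorithm 1.** The inputs are $X$, $d$, $p$, a tolerance $\zeta$ and a constant $L$.

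1. Let $\hat P$ project onto the top $r$ right singular vectors of $X$. Set $N=m\hat P/\sqrt r$.
2. If $p$ is even, draw $i_0$ uniformly and set $\omega_i=[N_{i_0i}]_L^2$. Let $\hat P'$ project onto the top $r_{p-1}$ eigenvectors of $\hat P(\operatorname{diag}\omega-I)\hat P$. Reset $N=m\hat P'/\sqrt{r_{p-1}}$.
3. Let $u_i$ be the coordinates of the top $d$-dimensional eigenspace of $([N_{ij}]_L^3)$. Set $\phi_i=\sqrt d\,u_i/|u_i|$, with $0/0=0$.
4. Repeat $\lceil\log_2(1/\zeta)\rceil$ times: set $\phi_i\leftarrow\pi((\hat P\phi^{\otimes p})_i)$ simultaneously for all $i$.
5. Let $\mathcal I=\{i:\frac12\le|\phi_i|/\sqrt d\le2\}$, $J=J_{\mathcal I}$ and $M=(\hat PJ\hat P)^\dagger$. For $i,j\in\mathcal I$, set
$$\Lambda_{ij}=(J-JMJ)_{ij}\,(\langle\phi_i,\phi_j\rangle/d)^{p-1}.$$
Take the coordinates of the bottom $(d+1)$-dimensional eigenspace of $\Lambda$, and project each onto the ball of radius $2\sqrt d$ to obtain $v_i$. Set $v_i=0$ outside $\mathcal I$.
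6. Output $\hat t_i=\pi((Mv^{\otimes p})_i)\in\mathbb R^{d+1}$.

After line 1, the cost is $O(m^3\log(1/\zeta))$.

### 2.1 Rank-One Projection

**Lemma 2.** *(a) For all $Y$ and $v$, $\ |\pi(Y)^{\otimes p}-v^{\otimes p}|\le C|Y-v^{\otimes p}|$.*

*(b) For all $v,w$ there is a sign $s$, equal to $1$ for odd $p$, such that*
$$|sv-w|\max(|v|,|w|)^{p-1}\le C|v^{\otimes p}-w^{\otimes p}|.$$

*Proof.* (a) We have $\lambda u^{\otimes p}=(uu^T)^{\otimes p}Y$. Telescoping over the $p$ indices and applying the Eckart–Young theorem gives $|Y-\lambda u^{\otimes p}|\le p|Y-v^{\otimes p}|$. If $p$ is even and $\lambda<0$, then $0$ is at least as close to $v^{\otimes p}$ as $\lambda u^{\otimes p}$ is.

(b) Scale the norms to be $1$ and $\rho\le1$. Let $x$ be the cosine of the angle between the vectors. For even $p$, arrange $x\ge0$ by a change of sign. The two squared distances are $(1-\rho)^2+2\rho(1-x)$ and $(1-\rho^p)^2+2\rho^p(1-x^p)$. If $\rho\ge\frac12$, use $1-x^p\ge(1-x)/2$. Otherwise the second quantity is at least $\frac14$. ∎

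## 3 Recovery Guarantees

There are constants $C_0,c_0,d_0,L$, depending only on $p$ and $\beta$, for which the following theorems hold under Assumption A whenever $d\ge d_0$ and $C_0r\le m\le r^{10}$.

**Theorem 3 (exact recovery).** *Let $E=0$ and $0<\eta<1$. An algorithm running in time polynomial in $D$, $m$ and $\log(1/\eta)$ returns a feasible pair $(\hat R,\hat\Phi)$ such that, with probability at least $0.99$,*
$$\|\hat\Phi-\Phi^\circ\|_F\le\eta,\qquad\|\hat R-R^\circ\|_F\le\eta\|R^\circ\|_F .$$
*Here $\Phi^\circ$ is an invertible affine image of $\Phi$ satisfying the constraints in (1), and $R^\circ T(\Phi^\circ)=X$.*

**Theorem 4 (stability).** *Let $E$ be any matrix, possibly depending on $R$ and $\Phi$. Let $0<\zeta\le c_0$ satisfy $2\|E\|\le\zeta\,\sigma_r(RT(\Phi))$. With probability at least $0.99$, Algorithm 1 returns points with*
$$\frac1m\sum_{i=1}^m|\hat t_i-s_iZt_i|^2\le C\zeta^2d,\qquad t_i=(1,\tau_i).$$
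*Here $Z$ has singular values in $[\frac12,2]$, and the $s_i$ are signs, all equal to $1$ for odd $p$.*

Since $|t_i|^2\approx d$, the relative error in Theorem 4 is $O(\zeta)$. By Proposition 1, the sample size is optimal up to the factor $C_0$. The upper limit on $m$ only serves union bounds. Without noise, surplus columns are linear combinations of the others, and their latent points are the same combinations.

### 3.1 Probabilistic Tools

We use three published results.

- **(F1)** [20] For smooth $F$, $\operatorname{Var}F\le C\log d\cdot\mathbb E|\nabla F|^2$. Every $k$-dimensional marginal of $\mu$ has density at most $(C\log d)^{k/2}$.
- **(F2)** [21] A vector-valued polynomial $F$ of bounded degree $k$, in boundedly many independent copies of $\tau$, satisfies $\|F\|_q\le(Cq)^k\|F\|_1$ for $q\ge1$.
- **(F3)** [22] Let $y_1,\dots,y_m$ be i.i.d. in $\mathbb R^n$, with $m\ge2n$, $\mathbb Eyy^T=I$ and $\sup_{|v|=1}\|\langle v,y\rangle\|_8\le C$. With probability at least $1-1/n$,
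$$\Big\|\frac1m\sum_iy_iy_i^T-I\Big\|\le C'\Big(\frac{\max_i|y_i|^2}m+\sqrt{\frac nm}\Big).$$

The first two are proved for log-concave laws. They extend to $\mu$ because a bounded density ratio changes variances, moments and marginal densities by bounded factors. By (F2), with probability tending to one, a fixed polynomial satisfies $|F(\tau_i)|\lesssim\|F\|_2$ for all $i$.

Define the symmetric Appell tensors $A_k(\tau)$ by
$$e^{\langle s,\tau\rangle}/\mathbb Ee^{\langle s,\tau\rangle}=\sum_k\langle s^{\otimes k},A_k(\tau)\rangle/k!.$$
Thus $A_1=\tau$ and $A_2=\tau\tau^T-I$. For $k\ge1$ we have $\mathbb EA_k=0$ and $\partial_vA_k=k\operatorname{Sym}(v\otimes A_{k-1})$. Consequently, for every polynomial $F$,
$$F=\sum_j\frac{\mathbb E[\nabla^jF]\,A_j}{j!},\qquad \tau^{\otimes k}=\sum_j\binom kj\operatorname{Sym}\big(\mathbb E\tau^{\otimes(k-j)}\otimes A_j\big).\tag2$$

Put $a=(A_j/\sqrt{j!})_{j\le p}\in\mathbb R^r$, $\Gamma=\mathbb Eaa^T$ and $b=\Gamma^{-1/2}a$. The entries of $b$ are an orthonormal basis of the polynomials of degree at most $p$. For Gaussian $\mu$ we have $\Gamma=I$.

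Let $K_k$ be the reproducing kernel of the polynomials of degree at most $k$, so that $K_p(\tau,\tau')=\langle b(\tau),b(\tau')\rangle$. For independent $\tau,\tau'$, set
$$z=\langle\tau,\tau'\rangle/\sqrt d,\qquad W_k=d^{-k/2}\langle A_k(\tau),A_k(\tau')\rangle .$$
We write $F\approx G$ if $\|F-G\|_2\lesssim d^{-1/2}$.

**Lemma 5.** *For bounded $k$, the following hold.*

*(a) $\|MA_k\|_2\lesssim\|M\|_F$ for every linear map $M$, and $|\mathbb E[gA_k]|\lesssim\|g\|_2$ for every function $g$.*

*(b) The expectation of a tensor product of Appell tensors of total order $k$ has squared norm $\lesssim d^{\lfloor k/2\rfloor}$. Its difference from the Gaussian value has squared norm $\lesssim d^{\lfloor(k-1)/2\rfloor}$. Contracting one index with a unit vector improves the last bound by a factor $d$.*

*(c) $W_k\approx H_k(z)$, $\ K_k/\sqrt{r_k}\approx h_k(z)$, $\ K_k(\tau,\tau)/r_k\approx1$, and $\mathbb Ez^k\approx\mathbb EG^k$ for a standard normal $G$.*

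In particular, $\|\Gamma-I\|_F^2\lesssim d^{p-1}$, so $\Gamma$ has $\lesssim d^{p-1}$ small eigenvalues. This just fails to give convergence of line 4. Log-concavity supplies the missing gain.

**Lemma 6.** *For large $d$, at most $d^{p-1}/\log d$ eigenvalues of $\Gamma$ are below $d^{-1/4}$.*

To organize the constants, take a small $\varepsilon>0$ and assume
$$\zeta\le\varepsilon,\qquad r/m\le\varepsilon^2,\qquad L=\log(1/\varepsilon),\qquad d\ge d_0(\varepsilon).$$
The symbol $o(1)$ refers to $\varepsilon\to0$, uniformly in $\mu$, $R$ and $E$. Bounds on random quantities hold with probability $1-o(1)$, and bounds in expectation are converted to this form by Markov's inequality. Only boundedly many such events are used. At the end we fix $\varepsilon$, which determines $C_0,c_0,d_0$ and $L$.

Let $B=m^{-1/2}[b(\tau_1),\dots,b(\tau_m)]$. Let $V\subset\mathbb R^m$ consist of the affine functions evaluated on the sample.

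**Lemma 7.** *With probability $1-o(1)$, the following hold.*

*(a) For all $i$, $\big||\tau_i|^2/d-1\big|\le\varepsilon$ and $|b(\tau_i)|^2\le2r$. Moreover, $\|B^TB-P\|=\|BB^T-I\|\le C\varepsilon$.*

*(b) $\|PJ_S\|^2\le C(|S|/m+\varepsilon)^{1/2}$ for every set $S$.*

*(c) $\|P(g\,\tau^{\otimes(p-1)})\|_m\le o(1)\,d^{(p-1)/2}\|g\|_m$ for every $g\perp V$.*

The proofs of Lemmas 5–7 are in the Appendix.

We also need two elementary estimates. Let $\Pi$ be a projector of rank $k$, and let $\hat\Pi$ be the top rank-$k$ eigenprojector of the symmetric matrix $\lambda\Pi+\Delta_1+\Delta_2$, where $\lambda>0$. Optimality of $\hat\Pi$ gives $\frac\lambda2\|\hat\Pi-\Pi\|_F^2\le\langle\Delta_1+\Delta_2,\hat\Pi-\Pi\rangle$. Hence
$$\|\hat\Pi-\Pi\|_F\le\frac2\lambda\big(\sqrt{2k}\,\|\Delta_1\|+\|\Delta_2\|_F\big).\tag3$$
After an orthogonal change of basis, the coordinates of the two subspaces differ by at most $\|\hat\Pi-\Pi\|_F$ in $\|\cdot\|_m$.

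Next, let $\mathcal K$ be an integral operator on $L^2(\mu)$ with a symmetric polynomial kernel $k$ of bounded degree. Put $S_{ij}=k(\tau_i,\tau_j)/m$ for $i\ne j$, and $S_{ii}=0$. Then
$$\mathbb E\|S\|^4\le\mathbb E\operatorname{tr}S^4\le\|\mathcal K\|_{S_4}^4+C\|\mathcal K\|_F^4/m.\tag4$$
Indeed, closed walks with four distinct indices give the first term. There are at most $2m^3$ other nonzero walks, and Hölder's inequality and (F2) bound each of them.

## 4 Convergence Properties

### 4.1 Initialization

Write $\Sigma[\omega]=\mathbb E[\omega\,bb^T]$ for a weight function $\omega$. By (F2), $\|\Sigma[\omega]\|\le C\|\omega\|_2$.

Let $\tau_0\sim\mu$, $\ell(\tau)=\langle\tau_0,\tau\rangle/\sqrt d$ and $r'=r_{p-1}$. Define a positive semidefinite matrix $\Pi$ of rank $r'$ by
$$b(\tau)^T\Pi\,b(\tau')=\ell(\tau)\ell(\tau')K_{p-1}(\tau,\tau'),$$
and let $\Pi_0$ project onto its range.

**Lemma 8.** *We have $\Sigma[h_p(\ell)^2]=I+2p\Pi+\Delta_1+\Delta_2$, where, in expectation over $\tau_0$,*
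$$\|\Delta_1\|^2\lesssim1/d,\qquad\|\Delta_2\|_F^2+\|\Pi-\Pi_0\|_F^2\lesssim r'/\sqrt d.$$

*Proof.* Since $\mathbb E[h_p(G)^2H_2(G)]=2p$, we have $h_p^2=1+pH_2+\sum_{k\ge4}c_kH_k$. By Lemma 5(c), replacing $H_k(\ell)$ by $\omega^{(k)}=W_k(\tau_0,\cdot)$ produces an error of the type $\Delta_1$.

Let $Q_k(\tau,\tau')=\mathbb E_{\tau_0}[\omega^{(k)}(\tau)\omega^{(k)}(\tau')]$. Then
$$Q_k=d^{-k}\big\langle\mathbb E[A_k\otimes A_k],A_k(\tau)\otimes A_k(\tau')\big\rangle,\qquad\mathbb E\|\Sigma[\omega^{(k)}]\|_F^2=\mathbb E[Q_kK_p^2].$$
Lemma 5 gives $\|Q_k\|_2\lesssim d^{-k/2}$ and $dQ_2\approx2H_2(z)$. Also $\|K_p^2\|_2\le Cr$. The terms with $k\ge4$ therefore have expected squared Frobenius norm $\lesssim r'/d$.

For $k=2$, use $r/d=(1+O(1/d))r'/p$ and Lemma 5(c). Up to errors $\lesssim r'/\sqrt d$,
$$\begin{aligned}
\mathbb E\|\Sigma[\omega^{(2)}]\|_F^2&=(2r/d)\,\mathbb E[H_2(G)h_p(G)^2]=4r',\\
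\mathbb E\langle\Sigma[\omega^{(2)}],\Pi\rangle&=\mathbb E[\omega^{(2)}\ell^2K_{p-1}(\tau,\tau)]=2r',\\
\mathbb E\|\Pi\|_F^2&=\mathbb E[\ell(\tau)^2\ell(\tau')^2K_{p-1}^2]=r',\\
\mathbb E\operatorname{tr}\Pi&=\mathbb E[\ell^2K_{p-1}(\tau,\tau)]=r'.
\end{aligned}$$
The third line uses $\mathbb E_{\tau_0}[\ell(\tau)^2\ell(\tau')^2]\approx1+Q_2\approx1$. Now expand $\|\Sigma[\omega^{(2)}]-2\Pi\|_F^2$ and $\|\Pi-\Pi_0\|_F^2$. The leading terms cancel in both. ∎

**Proposition 9.** *After line 3, $\|\phi^{\otimes p}-(O\tau)^{\otimes p}\|_m=o(d^{p/2})$ for some orthogonal $O$.*

*Proof.* Write $z_{ij}=\langle\tau_i,\tau_j\rangle/\sqrt d$. The matrix $\hat P-B^TB$ has rank at most $2r$ and norm at most $C\varepsilon$, by Lemma 7(a) and the bound
$$\|\hat P-P\|\le\frac{\|RT(\Phi)(I-\hat P)\|}{\sigma_r(RT(\Phi))}\le\frac{2\|E\|}{\sigma_r(RT(\Phi))}\le\zeta.\tag5$$
By Lemma 5(c), the matrix $N$ of line 1 therefore satisfies
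$$m^{-2}\sum_{i\ne j}(N_{ij}-h_p(z_{ij}))^2\le C\varepsilon^2.\tag6$$

*Lowering an even degree.* Let $p$ be even, $\tau_0=\tau_{i_0}$ and $\omega^*=[h_p(\ell)]_L^2$. By (6), for all but an $o(1)$ fraction of the choices of $i_0$, we have $|\omega_i-\omega^*(\tau_i)|\le2L\varepsilon^{1/4}$ outside a set of size $2\sqrt\varepsilon\,m$. Lemma 7(b) then gives
$$\|P\operatorname{diag}(\omega-\omega^*)P\|\le CL^2\varepsilon^{1/4}.$$

Condition on $\tau_0$, with $|\tau_0|^2\le2d$. The vector $\sqrt{1+\omega^*}\,b$ has second moment matrix between $I$ and $CI$. Its marginals have bounded eighth moments because $\omega^*\le h_p(\ell)^2$. Apply (F3) after whitening, noting that the index $i_0$ contributes at most $CL^2r/m$. This gives
$$\|B\operatorname{diag}(\omega^*)B^T-\Sigma[\omega^*]\|\le CL^2\varepsilon.$$
Moreover, $\|\omega^*-h_p(\ell)^2\|_2\le L^{-3}\|h_p(\ell)^5\|_2\le CL^{-3}$. Combining these bounds with Lemma 8,
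$$\hat P(\operatorname{diag}\omega-I)\hat P=2p\,B^T\Pi_0B+\Delta_1+\Delta_2,\qquad\|\Delta_1\|+\|\Delta_2\|_F/\sqrt{r'}\le CL^{-3}.$$

The matrix $B^T\Pi_0B$ has rank $r'$ and is within $C\varepsilon$ of a projector of that rank. By (3) and Lemma 8, $\|\hat P'-B^T\Pi B\|_F\le CL^{-3}\sqrt{r'}$. The new $N$ thus satisfies
$$m^{-2}\sum_{i,j,i_0\text{ distinct}}\big(N_{ij}-\ell(\tau_i)\ell(\tau_j)h_q(z_{ij})\big)^2\le CL^{-6},\tag7$$
with $q=p-1$. For odd $p$, (6) gives (7) with $q=p$, $\ell\equiv1$ and no index $i_0$. In both cases $q$ is odd.

*Extracting the linear term.* Write $h_q^3=\sum_{k\text{ odd}}c_kH_k$. Gaussian integration by parts and the Hermite product formula give
$$c_1=3\sqrt q\,\mathbb E[h_{q-1}(G)h_q(G)^2]>0.$$
Let $S^{(k)}$ have entries $\ell(\tau_i)^3\ell(\tau_j)^3W_k(\tau_i,\tau_j)/m$ on the pairs in (7), and zero entries elsewhere. The map $x\mapsto[x]_L^3$ is $3L^2$-Lipschitz and differs from $x^3$ by at most $x^4/L$. Hence (7) and Lemma 5(c) give
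$$\Big\|\frac1m([N_{ij}]_L^3)-\sum_kc_kS^{(k)}\Big\|_F=o(1).$$

Given $\tau_0$, the integral operator associated with $S^{(k)}$ has Frobenius norm at most $C$. Its spectral norm is $\lesssim d^{-k/2}$, by Lemma 5(a) and (F2). Since $1/m\le C\varepsilon^2/d^2$, (4) shows that $\|S^{(k)}\|=o(d^{-1/2})$ for $k\ge3$.

For $k=1$, put $\nu=\mathbb E_\tau\ell^6\in[c,C]$ and $y_i=\ell(\tau_i)^3\tau_i/\sqrt\nu$, with $y_{i_0}=0$. Lemma 5(a) gives $\|\mathbb E_\tau yy^T-I\|_F\lesssim1$. The sampling error has mean square at most $Cd^2/m$. Hence
$$\Big\|\frac1m\sum_iy_iy_i^T-I\Big\|_F=o(\sqrt d).$$
It follows that $y$ is within $o(\sqrt d)$ of the coordinates of its row space. Also, $S^{(1)}$ is within $o(1)$ in Frobenius norm of $\nu d^{-1/2}$ times the projector onto that space. Applying (3), we obtain $\|u-Oy\|_m=o(\sqrt d)$.

For even $p$, the moments of $z$ converge to those of $G$. So for each fixed $\delta>0$, the fraction of indices with $|\ell(\tau_i)|\le\delta$ is at most $\delta+o(1)$ in expectation. Normalizing $u_i$ therefore gives $\phi_i=\operatorname{sign}(\ell(\tau_i))O\tau_i+o(\sqrt d)$ for all but $o(m)$ indices. The same holds for odd $p$, where $\ell\equiv1$. All these vectors have norm at most $2\sqrt d$, and the signs disappear in the $p$-th tensor power. ∎

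The remaining steps commute with orthogonal maps, so we take $O=I$.

### 4.2 Alternating Projections

Call a list $w$ *affine* if $w_i$ is an affine function of $\tau_i$. This function need not be invertible.

**Proposition 10.** *There is a constant $\delta>0$ such that the following holds for small $\varepsilon$ on the event of Lemma 7. Suppose that $w$ is affine and*
$$\|w-\tau\|_m\le\delta\sqrt d,\qquad\|\phi^{\otimes p}-w^{\otimes p}\|_m\le\theta d^{p/2},\qquad\theta\le\delta.$$
*Let $\phi^+$ be the next iterate in line 4. Then some affine $w^+$ satisfies*
$$\|w^+-w\|_m\le C\theta\sqrt d,\qquad\|(\phi^+)^{\otimes p}-(w^+)^{\otimes p}\|_m\le(\theta/2+C\zeta)d^{p/2}.$$

*Proof.* Put $\Delta=\phi^{\otimes p}-w^{\otimes p}$. Let $S$ contain the indices where $|w_i-\tau_i|>\sqrt{\delta d}$ or $|\Delta_i|>\sqrt\delta\,d^{p/2}$. Then $|S|\le2\delta m$.

Set $e_i=0$ on $S$. Off $S$, set $e_i=s_i\phi_i-w_i$, with the sign from Lemma 2(b). Then $|e_i|\le C|\Delta_i|d^{-(p-1)/2}$. Define $(\mathcal Le)_i=p\operatorname{Sym}(e_i\otimes\tau_i^{\otimes(p-1)})$. Expanding the tensor powers off $S$ gives
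$$\|\Delta-J_S\Delta-\mathcal Le\|_m\le C\sqrt\delta\,\theta d^{p/2}.$$

Decompose $e=w'+g$, where $w'$ is affine and each coordinate of $g$ is orthogonal to $V$. Both parts have norm at most $C\theta\sqrt d$. The projector $P$ fixes $w^{\otimes p}$ and $\mathcal Lw'$. Applying Lemma 7(b) to $J_S\Delta$ and Lemma 7(c) to each coordinate of $g$, we obtain
$$\|P\phi^{\otimes p}-w^{\otimes p}-\mathcal Lw'\|_m\le(C\delta^{1/4}+o(1))\,\theta d^{p/2}.\tag8$$

For a scalar affine function $l$, Lemma 7(a) and (F2) give $\|l^p\|_m\le2\|l^p\|_2\le C\|l\|_m^p$. By Minkowski's inequality, the empirical $L^{2p}$ and $L^2$ norms of every affine list are therefore comparable. With $w^+=w+w'$, Hölder's inequality yields
$$\|(w^+)^{\otimes p}-w^{\otimes p}-\mathcal Lw'\|_m\le C\delta\theta d^{p/2}.\tag9$$
By (5), replacing $P$ by $\hat P$ in (8) adds at most $C\zeta d^{p/2}$. Combine (8), (9) and Lemma 2(a), and take $\delta$ and $\varepsilon$ small. ∎

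### 4.3 Proofs of the Main Theorems

**Proof of Theorem 4.** Start from Proposition 9, with $w=\tau$ and $\theta_0=o(1)$, and iterate Proposition 10. The errors satisfy $\theta_k\le2^{-k}\theta_0+C\zeta$. The total displacement of $w$ is at most $C(\theta_0+\zeta\log(1/\zeta))\sqrt d$, so the hypotheses persist. After line 4,
$$\|w-\tau\|_m=o(\sqrt d),\qquad\|\phi^{\otimes p}-w^{\otimes p}\|_m\le C\zeta d^{p/2}.\tag{10}$$

In particular, $\mathcal I$ omits $o(m)$ indices. Lemma 7(b) gives $\hat PJ\hat P\succeq\hat P/2$, so $M\preceq2\hat P$. The matrix $Q=JMJ$ is the projector onto the range of $J\hat P$, and $MJ\hat P=\hat P$. Whenever $PF=F$, (5) therefore gives
$$\|(J-Q)F\|_m\le\zeta\|F\|_m,\qquad\|MJF-F\|_m\le3\zeta\|F\|_m.\tag{11}$$

For even $p$, changing the sign of $\phi_i$ changes only the sign of $v_i$ and does not affect the output. We may thus take all the signs in Lemma 2(b) to be $1$. Since $|\phi_i|\ge\sqrt d/2$ on $\mathcal I$, that lemma and (10) give
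$$\|J(\phi-\tau)\|_m=o(\sqrt d),\qquad\|J(\phi^{\otimes(p-1)}-w^{\otimes(p-1)})\|_m\le C\zeta d^{(p-1)/2}.\tag{12}$$

For $g$ supported on $\mathcal I$,
$$m^{-1}g^T\Lambda g=d^{1-p}\|(J-Q)(g\phi^{\otimes(p-1)})\|_m^2.$$
Suppose also that $g\perp V$. On $\mathcal I$, the difference $\phi_i^{\otimes(p-1)}-\tau_i^{\otimes(p-1)}$ is $O(d^{(p-1)/2})$ everywhere, and it is $o(d^{(p-1)/2})$ outside $o(m)$ indices. Lemma 7(b,c), (5) and $M\preceq2\hat P$ then give
$$\|Q(g\phi^{\otimes(p-1)})\|_m=o(d^{(p-1)/2})\|g\|_m.$$
Hence $m^{-1}g^T\Lambda g\ge(4^{1-p}-o(1))\|g\|_m^2$. So $\Lambda\succeq0$ has at most $d+1$ eigenvalues below a constant $c$.

On the other hand, sum the quadratic form over the $d+1$ coordinates of $Jt$. By (11) with $F=t\otimes w^{\otimes(p-1)}$, and by (12), the sum is at most $C\zeta^2d$. Lemma 7(a,b) gives
$$\Big\|\frac1m\sum_{i\in\mathcal I}t_it_i^T-I\Big\|=o(1).$$
The projectors onto $JV$ and onto the bottom eigenspace of $\Lambda$ thus differ by at most $C\zeta\sqrt d$ in Frobenius norm. Consequently,
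$$\|J(v-Zt)\|_m\le C\zeta\sqrt d$$
for some $Z$ with singular values $1+o(1)$. The projection in line 5 preserves this bound, because $\sqrt d/2\le|Zt_i|\le2\sqrt d$ for every $i$.

Taking tensor powers and using (11), we get $\|Mv^{\otimes p}-(Zt)^{\otimes p}\|_m\le C\zeta d^{p/2}$. The two parts of Lemma 2 finish the proof. ∎

**Proof of Theorem 3.** An isotropic log-concave density is at least $2^{-8d}$ on the centered ball of radius $1/9$ [23, Theorem 5.14]. Apply this to $e^{-U}$, whose mean is bounded and whose covariance is comparable to $I$. Together with Lemma 7(a), it shows that $\sigma_r(T(\Phi))\ge e^{-\operatorname{poly}(d)}$.

Run Algorithm 1 with $\zeta=\eta e^{-d^{C}}$ for a large $C$. This takes polynomially many iterations. Each linear algebra step below amplifies errors by at most $e^{\operatorname{poly}(d)}$, which this choice of $\zeta$ absorbs.

If $p$ is even, solve the equations $\hat t_i^TS\hat t_i=1$ by least squares over symmetric matrices $S$. For the exact points $s_iZt_i$, the unique solution is $S=xx^T$, where $x^TZt_i=1$ for all $i$. The inner products of the $\hat t_i$ with a leading eigenvector of $S$ therefore reveal all the $s_i$, up to one common sign. Remove these signs.

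For either parity, center the points and take their top $d$ right singular vectors as the rows of $\hat\Phi$. For exact points this gives a feasible, invertible affine image $\Phi^\circ$ of $\Phi$. Finally, set $\hat R=XT(\hat\Phi)^\dagger$, and note that $R^\circ=XT(\Phi^\circ)^\dagger$. ∎

## 5 Applications to Manifold Learning

**Noisy charts.** Suppose that a chart is a polynomial map $f$ of full column rank plus a remainder. Theorem 4 allows $E$ to contain both the remainder and the measurement noise, with no independence assumption. Let $\lambda_r$ be the $r$-th eigenvalue of $\mathbb Eff^T$. Lemma 7(a) gives $\sigma_r(RT(\Phi))^2\ge m\lambda_r/2$. With $\zeta$ chosen accordingly, the relative mean squared error of the latent coordinates is
$$O\big(\|E\|^2/(m\lambda_r)\big),$$
provided this quantity is small. The nonlinear terms may be arbitrarily large compared with the linear ones, so the chart need not be nearly flat. Without noise, $d$ can be read from the identity $\operatorname{rank}X=\binom{d+p}p$.

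**Generative models.** Suppose that $\mu$ is known to be isotropic and $E=0$. The normalization in (1) replaces the population mean and covariance by their empirical versions. By (F3), applied to $t_i$, these differ by $O(\sqrt{d/m})$. After rescaling, Theorem 3 therefore recovers $f\circ\alpha$ to any precision, where $\alpha$ is an affine map within $O(\sqrt{d/m})$ of an orthogonal map. For Gaussian $\mu$, this solves the parameter learning problem of [6] in every degree for maps of full column rank.

## 6 Concluding Remarks

Under Assumption A, polynomial matrix factorization shares the two properties of linear factorization with which we began. It can be solved globally by spectral computations, and it needs a number of columns proportional to its rank.

The result has three limitations. First, it requires full column rank, and hence $D\ge r$. Second, it is proved for large $d$, with constants that we have neither optimized nor tested numerically. It remains open whether $(1+o(1))r$ samples suffice in polynomial time. Third, for even $p$ and constant noise, Theorem 4 leaves one sign per sample undetermined.

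## Appendix

### A. Proof of Lemma 5

(a) Apply (F1) $k$ times, using $\mathbb EA_j=0$ and the derivative rule. The second statement follows by duality.

(b) Let $\kappa_j$ be the cumulant tensors of $\mu$. The generating function gives $\kappa_{j+1}(v,\cdot)=\mathbb E[\langle v,\tau\rangle A_j]$. By (a), every slice of $\kappa_j$ along a unit vector has norm $\lesssim1$. Hence $|\kappa_j|^2\lesssim d$.

If $\Psi$ is the cumulant generating function, the expectations of products of Appell tensors are generated by $\exp(\Psi(\sum_ls_l)-\sum_l\Psi(s_l))$. Each expectation is thus a sum of tensor products of cumulants. The sum runs over partitions of the $k$ indices in which no block lies inside a single factor, so all blocks have size at least two. The pairings give the Gaussian value, and every other partition has at most $\lfloor(k-1)/2\rfloor$ blocks. Multiplying the bounds for the blocks proves (b).

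(c) By (2), (a) and (b), $\|\tau^{\otimes j}-A_j\|_2^2\lesssim d^{j-1}$.

Put $m_l(\tau')=\mathbb E_\tau z^l$. By (b),
$$\mathbb Em_l=d^{-l/2}|\mathbb E\tau^{\otimes l}|^2\approx\mathbb EG^l.$$
Also $|\nabla m_l|\le l\,d^{-1/2}(\mathbb E_\tau z^{2l-2})^{1/2}$, so (F1) and (F2) give $m_l\approx\mathbb EG^l$. Contracting (2) with $\tau'^{\otimes k}$ and using (a),
$$z^k=\sum_j\binom kjm_{k-j}(\tau')\,d^{-j/2}\langle A_j(\tau),\tau'^{\otimes j}\rangle\approx\sum_j\binom kj\mathbb E[G^{k-j}]\,W_j.$$
The polynomials $H_j(z)$ satisfy this triangular system exactly. Hence $W_k\approx H_k(z)$.

Now define $a,b,\Gamma$ with $k$ in place of $p$. The difference $K_k-\langle a(\tau),a(\tau')\rangle$ has $L^2$ norm $\|\Gamma-I\|_F\lesssim d^{(k-1)/2}$. Since $\langle a(\tau),a(\tau')\rangle=\sum_{j\le k}d^{j/2}W_j/j!$, we get $K_k/\sqrt{r_k}\approx h_k(z)$.

Finally, $\|b-a\|_2\le\|\Gamma-I\|_F$. So $|b|$ differs from $|\tau|^k/\sqrt{k!}$ by $\lesssim d^{(k-1)/2}$ in $L^2$. By (F1), $|\tau|^2/d\approx1$. Together with (F2), this proves the estimate for $K_k(\tau,\tau)=|b|^2$. ∎

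### B. Proof of Lemma 6

We show that many approximate identities would make $\tau+s\tau'$ reveal more information about $\tau'$ than log-concavity permits.

*Step 1: a small map with a large derivative.* Suppose that the lemma fails. Inside the span of the small eigenvectors, let $\mathcal N$ consist of the tuples $(T_j)_{j\le p}$ for which $T_j$ has zero contraction with $\mathbb E\tau^{\otimes l}$ whenever $2\le l\le j$. These are $O(d^{p-2})$ conditions, so $k=\dim\mathcal N\ge d^{p-1}/(2\log d)$.

Let $\Pi_{\mathcal N}$ project onto $\mathcal N$, and put $q=\Pi_{\mathcal N}a/\sqrt k$. Then $\|q\|_2^2\le d^{-1/4}$, each $\|\nabla^jq\|_2$ is $\lesssim1$, and $\sum_j|\mathbb E\nabla^jq|^2\ge1$.

Put $\gamma_j=d^{-12^{-j}/4}$. Let $j+1$ be the first index with $\|\nabla^{j+1}q\|_2^2>\gamma_{j+1}$. With $F=\nabla^jq$ and $\eta=\gamma_{j+1}\in[d^{-1/48},d^{-c}]$, we have
$$\|F\|_2^2\le\eta^{12},\qquad\|\nabla F\|_2^2\ge\eta.\tag{13}$$

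*Step 2: the derivative has many large singular values.* Regard $\nabla F$ as a matrix with $d$ columns. We claim that
$$\mathbb E\|\nabla F\|_{S_4}^4\lesssim1/d.\tag{14}$$
For a matrix polynomial $M$ with mean zero, let $M_h$ and $M_v$ be the horizontal and vertical concatenations of $\partial_1M,\dots,\partial_dM$. By (F1), $\mathbb EM^TM\preceq C\log d\cdot\mathbb EM_v^TM_v$. Applying (F1) also to the entries of $M^TM$ gives
$$\mathbb E\|M\|_{S_4}^4\lesssim\mathbb E\|M_v\|_{S_4}^4+\mathbb E\big[\|M\|_{S_4}^2\|M_h\|_{S_4}^2\big].$$
Hence $\mathbb E\|M\|_{S_4}^4\lesssim\mathbb E\|M_v\|_{S_4}^4+\mathbb E\|M_h\|_{S_4}^4$.

Apply this repeatedly to each Appell component of $\nabla F$, until only constant matrices remain. Up to a factor $C/\sqrt k$, these are flattenings of the array of tensors $T_l$, where $T$ runs through an orthonormal basis of $\mathcal N$. The basis index labels rows, and some number $n\ge1$ of the $l$ tensor indices label columns.

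Each flattening has squared Frobenius norm at most $k$. By Bessel's inequality, its squared spectral norm is at most $d^{l-n}$. This is at most $d^{p-2}$ unless $(l,n)=(p,1)$. In that case use $\Pi_{\mathcal N}\preceq4(\Gamma-I)^2$. For a unit vector $x$ and the standard basis $(e_\alpha)$ of $(\mathbb R^d)^{\otimes(p-1)}$, Lemma 5(b) gives
$$\sum_\alpha|\Pi_{\mathcal N}\operatorname{Sym}(x\otimes e_\alpha)|^2\le4\sum_\alpha|(\Gamma-I)\operatorname{Sym}(x\otimes e_\alpha)|^2\lesssim d^{p-2}.$$
The left side of (14) is therefore $\lesssim kd^{p-2}/k^2\lesssim1/d$, as claimed.

By (13), (F2) and the Paley–Zygmund inequality, $\|\nabla F(\tau)\|_F^2\ge\eta/2$ with probability at least $c$. Singular values below $\frac12\sqrt{\eta/d}$ contribute at most $\eta/4$. By (14) and the Cauchy–Schwarz inequality, with probability at least $c/2$ there are $\gtrsim\eta^2d$ singular values above this level.

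*Step 3: the entropy bound.* Put $s=\eta^3$ and $y=\tau+s\tau'$. By (2) and the definition of $\mathcal N$, contracting a derivative of $F$ with $\tau'^{\otimes l}$ is the same as contracting it with $A_l(\tau')$. Taylor's formula, (13) and Lemma 5(a) therefore give
$$\|\nabla F(y)-\nabla F(\tau)\|_2\lesssim\eta^3,\qquad\|F(y)/s-\nabla F(y)\tau'\|_2\lesssim\eta^6/s+s=2\eta^3.$$

Let $n=\lceil\eta^{5/2}d\rceil$. By Mirsky's inequality, with probability tending to one, passing from $\nabla F(\tau)$ to $\nabla F(y)$ moves only $\lesssim\eta^5d$ singular values by more than $\frac14\sqrt{\eta/d}$. Thus the event
$$\sigma_n(\nabla F(y))\ge\tfrac14\sqrt{\eta/d},\qquad|\nabla F(y)\tau'-F(y)/s|\le\eta^2$$
has probability at least a constant $c'>0$.

For fixed $y$, this event confines an $n$-dimensional projection of $\tau'$ to a ball of radius $4\eta^{1/4}\sqrt n$. If $y$ and $\tau'$ were independent, (F1) would bound its probability by $(C\eta^{1/4}\sqrt{\log d})^n\le e^{-n}$. By the data processing inequality, the mutual information satisfies
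$$I(y;\tau')\ge c'n-\log2.$$

On the other hand, write $\operatorname{ent}$ for differential entropy. Gibbs' inequality and the convexity of $U$ give
$$\operatorname{ent}\Big(\frac y{1+s}\Big)\le\mathbb EU\Big(\frac y{1+s}\Big)\le\mathbb EU(\tau)\le\operatorname{ent}(\tau)+\log\beta.$$
Hence $I(y;\tau')=\operatorname{ent}(y)-\operatorname{ent}(\tau)\le\eta^3d+\log\beta$. Since $\eta\to0$ and $\eta^{5/2}d\to\infty$, the two bounds contradict each other. ∎

### C. Proof of Lemma 7

(a) The pointwise bounds follow from Lemma 5(c) and (F2). The matrix bound then follows from (F3).

(b) Consider the sets $\{\tau:q(\tau)^2>x\}$, where $q$ has degree at most $p$. They form a class of VC dimension $O(r)$. With probability $1-o(1)$, their empirical and true probabilities differ by at most $C\varepsilon$, uniformly over the class.

Let $\|q\|_2=1$ and $\alpha=|S|/m$. Integrating over $x\in[0,x_0]$ and using $\mathbb Eq^4\le C$, we obtain
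$$\frac1m\sum_{i\notin S}q(\tau_i)^2\ge1-C/x_0-Cx_0(\alpha+\varepsilon).$$
By (a), $\|q\|_m^2=1+O(\varepsilon)$. Subtract, and take $x_0=(\alpha+\varepsilon)^{-1/2}$.

(c) Let $y=d^{-(p-1)/2}\,b\otimes\tau^{\otimes(p-1)}$. Let $\bar y$ be $y$ minus its $L^2(\mu)$ projection onto the affine functions. Since $P\preceq2B^TB$ and $g\perp V$,
$$\|P(g\tau^{\otimes(p-1)})\|_m^2\le2d^{p-1}\Big|\frac1m\sum_ig_i\bar y(\tau_i)\Big|^2.$$
It suffices to show that the matrix $(\langle\bar y(\tau_i),\bar y(\tau_j)\rangle/m)$ has norm $o(1)$.

The kernel $\langle y(\tau),y(\tau')\rangle=d^{-(p-1)/2}K_pz^{p-1}$ has squared $L^2$ norm at most $Cr/d^{p-1}\le Cd$, by (F2). The trace of the associated operator on the $d+1$ dimensions of affine functions is then at most $Cd$. That is, $\mathbb E|y-\bar y|^2\le Cd$. By (a) and (F2), $|\bar y(\tau_i)|^2\le Cr$ for all $i$. The diagonal of our matrix is therefore at most $C\varepsilon^2$.

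For the off-diagonal part, let $\mathcal K$ have kernel $\langle\bar y(\tau),\bar y(\tau')\rangle$. It is the compression of the previous operator to the orthogonal complement of the affine functions. Split $b$ according to whether the eigenvalues of $\Gamma$ are below $d^{-1/4}$ or not. This gives $\mathcal K=\mathcal K_1+\mathcal K_2$. The same kernel estimate and Lemma 6 yield
$$\|\mathcal K_1\|_F^2\le C/\log d,\qquad\|\mathcal K_2\|_F^2\le Cd.$$

Let $\psi$ be a unit function orthogonal to the affine functions. Expand $A_j\otimes\tau^{\otimes(p-1)}$ by (2), for $j\le p$. Then $\mathbb E[\psi A_j\otimes\tau^{\otimes(p-1)}]$ is a bounded sum of tensor products, with permuted indices. In each product, one factor is $\mathbb E[\psi A_l]$ with $l\ge2$. The other is an expectation of Appell tensors of total order at most $2p-3$. Lemma 5(a,b) gives
$$\langle\psi,\mathcal K_2\psi\rangle\le d^{1/4}d^{1-p}\,\big|\mathbb E[\psi\,a\otimes\tau^{\otimes(p-1)}]\big|^2\lesssim d^{1/4}d^{1-p}d^{p-2}=d^{-3/4}.$$
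Thus $\|\mathcal K_2\|_{S_4}^4\le\|\mathcal K_2\|^2\|\mathcal K_2\|_F^2\lesssim d^{-1/2}$, and so $\|\mathcal K\|_{S_4}=o(1)$. Finally, $\|\mathcal K\|_F^4/m\le Cd^2/m\le C\varepsilon^2$. By (4), the off-diagonal part has norm $o(1)$. ∎
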